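# Learning to signal: A proof with one martingale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the signaling game with two equally likely states, two signals and two acts. Sender and Receiver choose their moves by drawing from urns, and they reinforce the balls drawn whenever the act matches the state. Argiento, Pemantle, Skyrms and Volkov proved that the players almost surely learn to communicate perfectly. We give a short, elementary proof. A single likelihood ratio, estimated by Stirling's formula, shows that the mutual information of state and signal eventually exceeds the running average of the logarithm of twice the winning probability. The rest follows from Jensen's inequality and its case of equality.

*MSC:* primary 60J20

*Keywords:* Urn model; Signaling game; Likelihood ratio; Mutual information

## 1. Introduction

### 1.1. Motivation and earlier work

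Can two agents acquire a common language merely by repeating what has worked? For the smallest signaling game, Argiento, Pemantle, Skyrms and Volkov [1] showed that they do so with probability one. The difficulty is to exclude **babbling**, in which the signal says nothing about the state.

The proof in [1] treats the urn contents as a stochastic approximation. It finds the equilibria of the limiting vector field with a Gröbner basis and constructs a Lyapunov function. It then excludes interior babbling equilibria by variance and escape estimates in the manner of [7]. Those estimates fail at the boundary, which requires a separate coupling with Pólya urns.

The closest later work is that of Hu, Skyrms and Tarrès [4], extended to networks by Kious and Tarrès [5]. For any numbers of states and signals, [4] shows that the winning probability is a submartingale and that the process approaches the set of equilibria. That set includes the babbling equilibria, so the difficulty just described remains.

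The proof below uses no differential equation, stability analysis or coupling, and it treats the interior and the boundary at once. Its ingredients have the following sources.

- The reduction to four counts, observed at winning times, appears in [1].
- The efficiencies $y_{ij}$, the function $H$ and its bounds come from [4], where equilibria are also characterized by constancy of the efficiencies.
- Our comparison urn is the predictor of Krichevsky and Trofimov [6], whose estimation by Stirling's formula is standard.
- The use of a likelihood ratio as an almost surely bounded martingale goes back to Ville [9], and is familiar in coding theory through Barron [2].
- The inequality $I\le\log H$ is the usual comparison of relative entropy with $\chi^2$ divergence; see [3]. Skyrms [8] discusses relative entropy as a measure of the information in signals.

The contribution here is to combine these so that a running average becomes monotone.

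### 1.2. The game and the urn scheme

In each play, Nature chooses a state $i\in\{1,2\}$ by an independent fair coin toss. The Sender has an urn for each state, holding balls marked $A$ or $B$. He draws from urn $i$ and sends the signal $j$ shown on the ball. The Receiver has an urn for each signal, holding balls marked $1$ or $2$. She draws from urn $j$, and the play is a win if her ball shows $i$.

Draws are uniform and with replacement. After a win, each of the two urns used receives an extra copy of the ball drawn from it. A loss changes nothing. Every urn starts with one ball of each of its two kinds.

### 1.3. Statement of the result and construction of the chain of wins

Let $V(n,u,k)$ be the number of balls marked $k$ in urn $u$ just before play $n$. Let $\mathrm{win}_n$ be the number of wins in the first $n$ plays.

**Theorem 1.1** ([1, Theorem 1.1])**.** *Almost surely, $\mathrm{win}_n/n\to1$. With probability $1/2$ the four ratios*

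$$\frac{V(n,1,B)}{V(n,1,A)},\qquad \frac{V(n,2,A)}{V(n,2,B)},\qquad \frac{V(n,A,2)}{V(n,A,1)},\qquad \frac{V(n,B,1)}{V(n,B,2)} \tag{1.1}$$

*all tend to zero, and with probability $1/2$ their reciprocals all tend to zero.*

We use three textbook facts. For the first two, see [10].

- A nonnegative martingale converges almost surely to a finite limit.
- *Lévy's Borel–Cantelli lemma.* If adapted events $E_n$ have conditional probabilities $p_n$ given the past, then $\sum_{k\le n}\mathbf 1_{E_k}\big/\sum_{k\le n}p_k\to1$ almost surely on $\{\sum p_n=\infty\}$.
- *Stirling's formula.* Put $g(m):=(m/e)^m$. For fixed $a$ and $m_0>\max(0,-a)$,
$$\Gamma(m+a)\asymp g(m)\,m^{a-1/2}\qquad(m\ge m_0), \tag{1.2}$$
where $\asymp$ means that the ratio lies between two positive constants.

For a state $i$ and a signal $j$, the counts $V(n,i,j)$ and $V(n,j,i)$ start equal and rise together. Call their common value $W_{ij}$. These numbers form a $2\times2$ table with row sums $R_i$, column sums $C_j$ and total $t$. The next play reinforces the cell $(i,j)$ with probability

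$$\frac12\cdot\frac{W_{ij}}{R_i}\cdot\frac{W_{ij}}{C_j}.$$

It is therefore a win with probability $H/2$, where $H:=\sum_{i,j}W_{ij}^2/(R_iC_j)$ depends only on the normalized table $W/t$.

This probability is positive and stays fixed until a win occurs, so almost surely there are infinitely many wins. We discard the losses and index the table by its total $t=4,5,\dots$, writing $X_t:=W(t)/t$. Then $W(t)$ is a Markov chain, whose step from $t$ to $t+1$ adds one to the cell $(i,j)$ with probability

$$P_t(i,j)=\frac{W_{ij}^2}{R_i\,C_j\,H(X_t)}. \tag{1.3}$$

Here and below we omit the argument $t$ from $W$, $R$ and $C$.

## 2. Relation to mutual information

Let $\Delta$ be the simplex of nonnegative $2\times2$ tables $x$ with total one. Write $r_i$ and $c_j$ for the row and column sums of $x$. On the support of $x$, define $y_{ij}:=x_{ij}/(r_ic_j)$. Summing over the support, set

$$H(x):=\sum x_{ij}\,y_{ij},\qquad I(x):=\sum x_{ij}\log y_{ij}.$$

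This $H$ agrees with the one above, and $I$ is the mutual information of state and signal under $x$. The two perfect languages are

$$x^+:=\begin{pmatrix}1/2&0\\0&1/2\end{pmatrix},\qquad x^-:=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix}.$$

At both of them, $I=\log H=\log2$.

**Proposition 2.1** (*Jensen's inequality and its case of equality*)**.**

(i) *On $\Delta$ we have $1\le H\le2$ and $I\le\log H$.*

(ii) *The function $I$ is continuous on $\Delta$. If $I(x)>0$, then all row and column sums of $x$ are positive and $H$ is continuous at $x$.*

(iii) *If $I(x)=\log H(x)>0$, then $x\in\{x^+,x^-\}$.*

**Proof.** (i) By Cauchy–Schwarz, $1=(\sum x_{ij})^2\le H\sum_{i,j} r_ic_j=H$. Since $x_{ij}\le c_j$, we have $H\le\sum x_{ij}/r_i\le2$. The inequality $I\le\log H$ is Jensen's.

(ii) With $0\log0=0$, the expression

$$I=\sum x_{ij}\log x_{ij}-\sum r_i\log r_i-\sum c_j\log c_j$$

is continuous. If a row or column vanishes, then $y_{ij}=1$ on the support, so $I=0$. Where none vanishes, $H=\sum_{i,j}x_{ij}^2/(r_ic_j)$ is continuous.

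(iii) Equality in Jensen's inequality forces $y_{ij}=H>1$ throughout the support. If row $i$ had two positive entries, summing $x_{ij}=Hr_ic_j$ over $j$ would give $r_i=Hr_i$, which is impossible. The same holds for columns, so by (ii) the support is one of the two diagonals. There $y_{ij}=1/x_{ij}$, and hence the two positive entries are equal. □

## 3. Probabilistic analysis

Define

$$S_t:=\sum_{s=4}^{t-1}\log H(X_s)\ \ge\ 0.$$

The proof of Theorem 1.1 has two pieces, of which the second is deterministic.

**Proposition 3.1** (*Information exceeds past performance*)**.** *Almost surely, $tI(X_t)-S_t\to\infty$.*

**Proposition 3.2** (*Excess information implies convergence*)**.** *On any path with $S_t<tI(X_t)$ for all large $t$, the sequence $X_t$ converges to $x^+$ or to $x^-$.*

**Proof of Proposition 3.1.** We compare (1.3) with the probabilities

$$K_t(i,j):=\frac{W_{ij}-1/2}{t-2},$$

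which are those of a four-color Pólya urn started with half a ball of each color. Let $e_s$ be the cell reinforced in the step from $s$ to $s+1$, and put

$$Z_t:=\prod_{s=4}^{t-1}\frac{K_s(e_s)}{P_s(e_s)}.$$

Given the past, each new factor has mean $\sum_{i,j}K_s(i,j)=1$. Thus $Z_t$ is a positive martingale, and $\sup_tZ_t<\infty$ almost surely.

When $e_s=(i,j)$, the new factor is

$$H(X_s)\cdot\frac1{s-2}\cdot\frac{W_{ij}-1/2}{W_{ij}^2}\cdot R_i\cdot C_j,$$

evaluated at time $s$. In this step $W_{ij}$, $R_i$ and $C_j$ each rise by one, and the other entries, row sums and column sums do not change. Entries start at $1$, and row and column sums start at $2$. Collecting factors by cell, row and column therefore gives

$$Z_t=\frac{e^{S_t}}{\Gamma(t-2)}\ \prod_{i,j}\frac{\Gamma(W_{ij}-1/2)}{\Gamma(1/2)\,\Gamma(W_{ij})^2}\ \prod_i\Gamma(R_i)\ \prod_j\Gamma(C_j). \tag{3.1}$$

By (1.2), uniformly in $t\ge4$ and $m\ge1$,

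$$\frac1{\Gamma(t-2)}\asymp\frac{t^{5/2}}{g(t)},\qquad \frac{\Gamma(m-1/2)}{\Gamma(m)^2}\asymp\frac1{g(m)},\qquad \Gamma(m)\asymp\frac{g(m)}{\sqrt m}.$$

Now $\sqrt{R_1R_2C_AC_B}\le t^2$, and

$$\frac{\prod_i g(R_i)\prod_j g(C_j)}{g(t)\prod_{i,j}g(W_{ij})}=\prod_{i,j}\left(\frac{R_iC_j}{t\,W_{ij}}\right)^{W_{ij}}=e^{-tI(X_t)}.$$

Hence there is a constant $\kappa>0$ such that

$$Z_t\ \ge\ \kappa\,\sqrt t\ e^{S_t-tI(X_t)}. \tag{3.2}$$

Since $Z_t$ is almost surely bounded, the proposition follows. □

**Proof of Proposition 3.2.** Put $\lambda_t:=S_t/t$. For all large $t$,

$$0\le\lambda_t<I(X_t)\le\log H(X_t)\le\log2,$$

and so

$$\lambda_{t+1}=\frac{t\lambda_t+\log H(X_t)}{t+1}>\lambda_t.$$

Thus $\lambda_t$ converges to some $\lambda>0$. By continuity of $I$, every limit point $x$ of $(X_t)$ satisfies $I(x)\ge\lambda$.

The averages of $\log H(X_t)$ tend to $\lambda$, so $\liminf\log H(X_t)\le\lambda$. Choose a subsequence along which $\log H(X_t)$ tends to this lower limit and $X_t$ tends to some $x\in\Delta$. Since $I(x)>0$, the function $H$ is continuous at $x$, and

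$$\lambda\le I(x)\le\log H(x)\le\lambda. \tag{3.3}$$

By Proposition 2.1(iii), $x\in\{x^+,x^-\}$, so $\lambda=\log2$.

Because $H\le2$, it follows that (3.3) holds at *every* limit point. All limit points therefore lie in $\{x^+,x^-\}$. Finally $\|X_{t+1}-X_t\|_1\le2/(t+1)$, so the sequence eventually stays near just one of these two points and converges to it. □

**Proof of Theorem 1.1.** By Propositions 3.1 and 3.2, $X_t$ converges almost surely to $x^+$ or $x^-$. Exchanging the names $A$ and $B$ preserves the law of the process and exchanges these limits, so each has probability $1/2$. The ratios (1.1) are

$$W_{1B}/W_{1A},\qquad W_{2A}/W_{2B},\qquad W_{2A}/W_{1A},\qquad W_{1B}/W_{2B}.$$

They tend to zero when the limit is $x^+$, and their reciprocals do when it is $x^-$. In both cases the conditional probability $H/2$ of winning the next play tends to one. Lévy's lemma gives $\mathrm{win}_n/n\to1$. □

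## 4. Discussion

The proof of Theorem 1.1 is complete. We close with two extensions of the method.

### 4.1. More states and signals

Suppose there are $M\ge2$ equally likely states, $M$ acts and $N\ge2$ signals, and that every urn starts with one ball of each kind. The cases $(M,N)=(2,3)$ and $(3,2)$ are raised in [1, Section 4]. In [4], optimal configurations are shown to occur with positive probability.

**Proposition 4.1.** *Almost surely, $\liminf \mathrm{win}_n/n>1/M$. If $\min(M,N)=2$, then $\mathrm{win}_n/n$ converges almost surely to the optimal value $2/M$.*

**Proof.** The winning probability is now $H/M$. Formula (1.3) is unchanged, and Proposition 2.1(i) holds with upper bound $\min(M,N)$. Start the products and sums at $t=MN$, and take $K_t(i,j)=(W_{ij}-1/2)/(t-MN/2)$. Up to a constant factor, (3.1) holds with $\Gamma(t-MN/2)$ in place of $\Gamma(t-2)$. The exponent of $t$ in (3.2) becomes

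$$\frac{MN+1}2-\frac{M+N}2=\frac{(M-1)(N-1)}2>0.$$

As before, $\lambda_t\to\lambda>0$ and $\liminf H(X_t)\ge e^\lambda>1$. Lévy's lemma gives the first claim.

Suppose $M=2$ and $I(x)>0$. Both row sums are then positive. The bound $x_{ij}^2/(r_ic_j)\le x_{ij}/r_i$ shows that $H$ is continuous at $x$, even if a column vanishes. If also $I(x)=\log H(x)$, the proof of Proposition 2.1(iii) shows that no column has two positive entries. Hence $H=y_{ij}=1/r_i$ on the support, which forces $r_1=r_2=1/2$ and $H=2$. Thus (3.3) again yields $\lambda=\log2$, and $H(X_t)\to2$. For $N=2$, exchange rows and columns. □

### 4.2. Arbitrary initial contents

Return to two states and two signals. The following extension is stated without a detailed proof in [1, Remark 1.2].

**Proposition 4.2.** *Let the eight initial counts be arbitrary positive reals. Almost surely, $\mathrm{win}_n/n\to1$, and either the ratios (1.1) all tend to zero or their reciprocals all do.*

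**Proof.** By Lévy's lemma it suffices to prove the claim about the ratios. Let $W_{ij}$ be the smaller of the Sender's and Receiver's counts for the cell $(i,j)$. These counts are then $W_{ij}+\alpha_{ij}$ and $W_{ij}+\beta_{ij}$, for constants $\alpha_{ij},\beta_{ij}\ge0$. Define $t,R_i,C_j,X_t$ from $W$, with $t$ now running through $t_0,t_0+1,\dots$.

Let $\sigma_{ij}$ be the probability of drawing $j$ from urn $i$, and $\tau_{ij}$ that of drawing $i$ from urn $j$. Put

$$H_t:=\sum\sigma_{ij}\tau_{ij},\qquad I_t:=\sum\frac{W_{ij}}t\log\frac{t\,\sigma_{ij}\tau_{ij}}{W_{ij}},\qquad S_t:=\sum_{s<t}\log H_s.$$

Then $P_t(i,j)=\sigma_{ij}\tau_{ij}/H_t$ and $I_t\le\log H_t\le\log2$. Also $I_t=I(X_t)+O(1/t)$, by the bound $0\le m\log(1+a/m)\le a$ applied to each entry, row and column.

*Step 1: at most two cells are ever reinforced.* All $\sigma_{ij}$ and $\tau_{ij}$ are at least a constant times $1/t$. The same is therefore true of the probability of reinforcing a given row or column. By Lévy's lemma, each row and column is reinforced infinitely often. If at most two cells are ever reinforced, they form a diagonal and both tend to infinity, which gives the claim. It remains to treat paths on which at least three cells are reinforced.

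*Step 2: $S_t$ is almost surely bounded below.* Let $D$ be the product of the four urn sizes. Then

$$H_t-1=(\sigma_{1A}-\sigma_{2A})(\tau_{1A}-\tau_{1B})=\frac{\det(W+\alpha)\det(W+\beta)}D.$$

The determinants differ by $O(t)$, so both are $O(t)$ when their signs differ. Consequently

$$(1-H_t)^+=O\Big(\frac{t^2}{R_1R_2C_AC_B}\Big)=O\Big(\sum_{i,j}\frac1{R_iC_j}\Big)=O\Big(\sum_{i,j}\frac{P_t(i,j)}{W_{ij}^2}\Big).$$

For each cell,

$$\mathbb E\sum_t \frac{P_t(i,j)}{W_{ij}^2}=\mathbb E\sum_t\frac{\mathbf 1\{e_t=(i,j)\}}{W_{ij}^2}\le\sum_{k\ge0}\frac1{(W_{ij}(t_0)+k)^2}<\infty.$$

So $\sum_t(1-H_t)^+<\infty$ almost surely. Since every $H_t$ is positive, $\inf_tS_t>-\infty$.

*Step 3: the martingale.* Define $Z_t$ as before, with $K_t(i,j)$ proportional to $W_{ij}-\frac12\min(W_{ij},1)$. The amount subtracted is positive, and it equals $1/2$ once the cell has been reinforced. On the remaining paths, the normalizing sum is therefore eventually $t-\delta$ for a fixed $\delta>3/2$. Collecting factors and using (1.2), with constants that may depend on the path, we obtain

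$$\prod_{s<t}K_s(e_s)\asymp t^{\delta+1/2}\prod_{i,j}\frac{(W_{ij}/t)^{W_{ij}}}{W_{ij}}.$$

The product of the Sender's probabilities for the cells $e_s$, $s<t$, is a constant times

$$\frac{\prod_{i,j}\Gamma(W_{ij}+\alpha_{ij})}{\prod_i\Gamma(R_i+\alpha_{iA}+\alpha_{iB})}\asymp\sqrt{R_1R_2}\,\prod_{i,j}\frac{\sigma_{ij}^{W_{ij}+\alpha_{ij}}}{\sqrt{W_{ij}}}\le t\prod_{i,j}\frac{\sigma_{ij}^{W_{ij}}}{\sqrt{W_{ij}}}.$$

The same bound holds for the Receiver, with $\tau$ in place of $\sigma$. Hence $Z_t\ge\kappa\,t^{\delta-3/2}e^{S_t-tI_t}$, and so $tI_t-S_t\to\infty$.

*Step 4: convergence.* Repeat the proof of Proposition 3.2 with $H_t$, $I_t$ and $\lambda_t:=(S_t-\inf_sS_s)/t$. This is valid because, along a subsequence with $X_t\to x$, we have $I_t\to I(x)$, and also $H_t\to H(x)$ when $I(x)>0$. Thus $X_t$ tends to $x^+$ or $x^-$, and the claim follows. □

When $M,N\ge3$, equality in Jensen's inequality no longer forces optimality, and suboptimal limits do occur [4]. Equality does not even force $H$ to be an integer: the uniform law on the six off-diagonal cells of a $3\times3$ table has $I=\log H=\log(3/2)$. The present argument does not exclude such points.

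**Problem.** For $M,N\ge3$, decide whether $\lim H(X_t)$, which exists by [4, Theorem 2.1], is almost surely an integer.
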